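# The Price of Not Sharing Demonstrations in Distributed Inverse Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether learners that each hold a few demonstrations can recover the policy of a team of experts as well as a centralized learner can, without exchanging their data. With $d$ reward features and $l$ candidate hard constraints, pooling $\tilde O((d+l)/\varepsilon)$ demonstrations gives squared Hellinger error $\varepsilon$. We prove that under stochastic dynamics there is in general no cheaper method. If a demonstration takes $n$ bits, every interactive protocol needs $\Omega(nl/\varepsilon)$ bits, even when the reward is known and exponentially many demonstrations are available. This is the size of the pooled sample. We then locate, up to logarithmic factors, the sample size at which sharing stops being necessary. It is $(d+l/\kappa)B/\varepsilon$, where $B$ is the range of the soft value (the horizon, for bounded rewards and action sets) and $\kappa$ is the least probability with which an unsafe action forces a violation. Below this threshold, the learners must exchange the equivalent of a constant fraction of a demonstration per unknown parameter. Above it, one message of $\tilde O(d+l)$ bits per learner suffices.

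## 1 Introduction

The behavior of a multi-agent system is shaped both by what its agents want and by what they must never do. Inverse constrained reinforcement learning (ICRL) infers the two from demonstrations. Liu and Zhu [1] introduced its distributed version (D-ICRL), in which the demonstrations are spread over learners who do not wish to share them. Their stated goal is that these learners should do as well as one learner holding all the data. They prove consensus and approximate stationarity for a bi-level likelihood problem, and they name frequent communication as a limitation. Stationarity does not say how well the policy is recovered, so it has remained open whether the goal can be met and at what cost. This paper answers both questions.

**Related works.** Constraint inference by maximum likelihood was proposed in [2] and extended in [3]. Paper [4] treats stochastic dynamics through maximum causal entropy [5]. Papers [6, 7] give centralized sample bounds for constrained problems. Papers [8, 9] give further distributed algorithms. We know of no lower bound for the distributed problem.

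For a centralized learner, paper [10] shows that maximum likelihood recovers the trajectory distribution with essentially no dependence on the horizon. Paper [11] proves a $1/m$ rate for feature matching from $m$ demonstrations, with a constant and a burn-in that depend on the Hessian of the loss. It also shows that likelihood and feature matching agree in the population but not on samples when the dynamics are stochastic. Our algorithm uses this population identity and needs no curvature assumption. Its ingredients have precedents in the regression of a log-density on sufficient statistics [12] and in second-order analyses of log-concave exponential weights [13].

Communication in distributed learning is studied in [14, 15, 16, 17]. The bounds of [15, 16, 17] concern sparse means and correlations. Papers [18, 19, 20] show that parities and extractor matrices are hard to learn with bounded communication or memory. The idea of using an extractor as the hard family comes from this line of work, especially [20], and our direct-sum step follows [21]. We need a bound that is simultaneously fully interactive, valid with many samples per learner, and tight in the accuracy. We prove one from scratch.

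**Contribution statement.** The contributions are threefold. First, we show that the goal of D-ICRL is unattainable in general: pooling raw demonstrations is communication-optimal up to a constant factor (Corollary 1). Second, we give a protocol in which each learner sends one short message, and which learns rewards and constraints together at the rate $\tilde O((d+l/\kappa)B/m)$ (Theorem 1). Third, we show that both terms of this rate are optimal up to logarithmic factors, unless the communication grows in proportion to the length of a demonstration (Theorem 2).

## 2 Model

This section describes an episodic, finite version of the model of [1].

**Experts.** The cooperative experts play a Markov game with finitely many states, finite joint action sets $\mathcal A(s)$, initial distribution $P_0$ and transition kernel $P$. The transition graph is acyclic, every state is reachable, and an episode ends at a terminal state. Any finite-horizon game has this form once time is included in the state. A *trajectory* $\zeta=(s_1,a_1,s_2,\dots)$ is a complete path whose initial state and transitions have positive probability.

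The team reward is $r_\theta=r_0+\theta^\top\phi$ with $\theta\in\Theta\triangleq[-1,1]^d$. There are $l$ candidate constraint regions $\mathcal C_1,\dots,\mathcal C_l$, each a set of state-action pairs. A set $Z\subseteq[l]$ forbids $\mathcal C_Z\triangleq\bigcup_{j\in Z}\mathcal C_j$. In [1], the regions are the supports of the cost features and $Z$ is the support of the cost weight.

The *risk* $R_Z(s,a)$ is the least probability, over all policies, that an episode continued from $(s,a)$ meets $\mathcal C_Z$, counting $(s,a)$ itself. A pair is *safe* if its risk is zero.

The experts have parameters $(\theta_E,Z_E)$. Their policy $\pi_E$ maximizes expected reward plus causal entropy among the policies that avoid $\mathcal C_{Z_E}$ almost surely. It is the soft Bellman policy over the safe actions (Appendix A).

**Assumption 1.** *There is $B\ge1$ such that $\sum_t\big(1+|r_\theta(s_t,a_t)|+\ln|\mathcal A(s_t)|\big)\le B$ for every trajectory and every $\theta\in\Theta$.*

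**Assumption 2.** *Some policy avoids $\mathcal C_{Z_E}$ almost surely, and $R_{Z_E}(s,a)\in\{0\}\cup[\kappa,1]$ for all $(s,a)$, where $\kappa\in(0,1]$.*

**Assumption 3.** *There are at most $2^n$ trajectories, so a demonstration can be sent in $n$ bits.*

Every feasible finite game satisfies these assumptions for some $B,\kappa,n$. We call $(\theta,Z)$ *admissible* if $\theta\in\Theta$ and $Z$ satisfies Assumption 2.

**Learners.** There are $N_L$ learners, who know everything except $(\theta_E,Z_E)$. Learner $v$ holds $m^{[v]}$ demonstrations. All $m=\sum_v m^{[v]}$ demonstrations are independent. We assume $m\ge2$ and $d+l\ge1$.

**Communication network.** The learners write bits on a public board, and the contents of the board determine who writes next. They may use public and private randomness and any number of rounds. The cost of a protocol is the largest number of bits it writes. Lower bounds in this model also apply to the peer-to-peer networks of [1].

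## 3 Notions and notations

**Imitation error.** Let $P_\pi$ be the trajectory law of a possibly history-dependent policy $\pi$, and let $P_E\triangleq P_{\pi_E}$. We measure error by
$$h^2(P,P')\triangleq\sum_\zeta\big(\sqrt{P(\zeta)}-\sqrt{P'(\zeta)}\big)^2\le\min\{2,\mathrm{KL}(P\|P')\}.$$
Since $P_E$ gives no mass to unsafe actions, the probability that $\pi$ ever takes one is at most $h^2(P_E,P_\pi)$.

**Regression slope.** Let $\nu$ be a density on $\Theta$ with mean $\bar\theta$ and covariance $\Sigma$, and put $\|g\|_\Sigma^2\triangleq g^\top\Sigma g$. The least-squares slope of a function $\psi$ is
$$S_\nu[\psi]\triangleq\Sigma^{-1}E_\nu[(\theta-\bar\theta)\psi(\theta)].$$
The map $S_\nu$ is linear and sends an affine function to its gradient. Bessel's inequality gives
$$\|S_\nu[\psi]\|_\Sigma^2\le\mathrm{Var}_\nu(\psi).\tag{1}$$

**Notations.** We write $[k]=\{1,\dots,k\}$. The symbols $O,\Omega$ and $\Theta(\cdot)$ hide absolute constants, and $\tilde O$ also hides logarithms.

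## 4 Problem formulation

A protocol is *$\varepsilon$-accurate* for a game if a designated learner, using the board and its own data, outputs $\hat\pi$ with
$$E\,h^2(P_E,P_{\hat\pi})\le\varepsilon\qquad\text{for every admissible }(\theta_E,Z_E).$$
We ask how many demonstrations and how many bits this requires. The benchmark is the centralized learner.

**Lemma 1.** *(Pooling) A learner holding $m$ demonstrations can achieve $E\,h^2(P_E,P_{\hat\pi})=O\big((l+d\ln(Bm))/m\big)$.*

This is the standard likelihood argument (see [10]), included in the Appendix for completeness. Thus $\tilde O((d+l)/\varepsilon)$ demonstrations and $\tilde O(n(d+l)/\varepsilon)$ bits always suffice. The purpose of distributed learning is to remove the factor $n$, which grows with the number of experts and the horizon.

**Remark 1.** *With deterministic dynamics and a fixed initial state, $P_E(\zeta)$ is proportional to $\exp(\sum_tr_{\theta_E}(s_t,a_t))$ on the trajectories avoiding $\mathcal C_{Z_E}$. The summed features and the list of visited regions are then sufficient statistics. The obstruction found below is caused by randomness in the environment.*

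## 5 Algorithm and statistical guarantee

In Algorithm 1, a token passes once through the learners. The first $m_1\triangleq\lfloor m/2\rfloor$ demonstrations are used by a constraint process, and the other $T\triangleq m-m_1$ by a reward process. Set
$$\Lambda\triangleq2B+\ln(Bm),\qquad \bar B\triangleq2B+\Lambda,\qquad \Gamma\triangleq3\bar B\lceil\log_2(B\bar Bm)\rceil,\qquad \eta\triangleq\frac1{512\,\Gamma}.$$

**Constraint process.** Let $U$ index the regions met by none of the first $m_1$ demonstrations. Forbidding all of $\mathcal C_U$ could make the game infeasible. Instead, we call $(s,a)$ *suspicious* if $R_U(s,a)\ge\kappa$.

The *penalized game* has no constraints and has reward $r_\theta$, less a single penalty $\Lambda$ at the first suspicious pair of the episode. One extra state bit records whether the penalty has been paid. Let $\pi_\theta$ and $V_\theta$ be its soft Bellman policy and soft value, and define
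$$F(\theta)\triangleq E_{s_1\sim P_0}V_\theta(s_1),\qquad L(\theta)\triangleq\mathrm{KL}(P_E\|P_{\pi_\theta}),\qquad\mu_E\triangleq E^{\pi_E}\sum_t\phi(s_t,a_t).$$

**Lemma 2.** *(i) Given $U$, the function $F$ is convex, $0\le L\le\bar B$, and $L(\theta)=F(\theta)-\theta^\top\mu_E+\mathrm{const}$. (ii) $E\,L(\theta_E)\le(1+2\Lambda l/\kappa)/m$.*

**Reward process.** Only the linear part of $L$ is unknown. Estimating it by empirical features incurs the full noise of the transitions. The log-likelihood has much less noise, but as a function of $\theta$ it has no short description. We therefore keep only its regression slope under the current belief. Define
$$G(\theta;\zeta)\triangleq-\sum_t\ln\pi_\theta(a_t|s_t),\qquad\bar G\triangleq\min\{G,\Gamma\},$$
$$\nu_t(\theta)\propto\exp\big(-\eta\,(tF(\theta)+u_t^\top\theta)\big)\quad\text{on }\Theta .$$
The belief $\nu_t$ is log-concave and is determined by $U$, $t$ and a vector $u_t\in\mathbb R^d$.

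---

**Algorithm 1** One-pass D-ICRL

The learners act in turn. Each executes the steps that involve its own demonstrations and then sends the token (counter, $t^*$, $U$, $u_t$).

1. Set $U=[l]$ and $u_0=0$. Draw $t^*$ uniformly from $\{0,\dots,T-1\}$.
2. For each of the first $m_1$ demonstrations, delete from $U$ every region that it meets.
3. For $t=0,\dots,t^*-1$, take the next demonstration $\zeta$ and set
$$u_{t+1}=u_t+\mathrm{Round}\big(S_{\nu_t}[\bar G(\cdot\,;\zeta)-F]\big).$$
4. From the last token, every learner outputs $\hat\pi=\pi_{\hat\theta}$, where $\hat\theta$ is the mean of $\nu_{t^*}$.

---

Here Round is unbiased randomized rounding of each coordinate to an adjacent multiple of $1/(dm)$. If $\|u_t\|_\infty$ ever exceeds
$$u_{\max}\triangleq50Bm^3\Gamma\,\big(1+d\ln(2Bm)+m\big),$$
the token is replaced by a failure symbol and a fixed policy is output. If $d=0$, step 3 is omitted.

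The next lemma says that the noise of an update is controlled by the current loss. Let $\bar\theta_t$ and $\Sigma_t$ be the mean and covariance of $\nu_t$. Let $E_t$ denote expectation given $U$ and the first $t$ updates.

**Lemma 3.** *The vector $\xi_t\triangleq u_{t+1}-u_t+\mu_E$ satisfies*
$$\|\xi_t\|_{\Sigma_t}\le\Gamma,\qquad\|E_t\xi_t\|_{\Sigma_t}\le\frac1m,\qquad E_t\|\xi_t\|^2_{\Sigma_t}\le4\Gamma\,E_{\nu_t}L+\frac1{m^2}.$$

**Theorem 1.** *(One message per learner) Suppose Assumptions 1 and 2 hold. However the demonstrations are divided, each learner in Algorithm 1 sends one message of $l+O\big((d+1)\log(Bm(d+1))\big)$ bits, all learners output the same policy, and*
$$E\,h^2(P_E,P_{\hat\pi})=O\left(\Big(d\ln^2(Bm)+\frac l\kappa\Big)\frac{B+\ln m}{m}\right).$$

**Remark 2.** *To obtain a reward and a constraint set, the learners can take the admissible pair whose trajectory law is nearest to $P_{\hat\pi}$. This needs no communication and multiplies the error by at most four. On a connected undirected network, the token can follow a depth-first tour and then be distributed along a spanning tree, using at most $3N_L$ transmissions.*

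## 6 Communication lower bounds

Theorem 1 uses more demonstrations than Lemma 1, by a factor $B$ for rewards and $B/\kappa$ for constraints. This section shows that no amount of interaction removes these factors. Put
$$w\triangleq\big\lceil32\log_2\big(mn(d+l)/\varepsilon\big)\big\rceil .$$

**Theorem 2.** *(Sharing is necessary) There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/100$ and $\min\{n,B\}\ge48w$. For each row below whose conditions hold, there is a game satisfying Assumptions 1–3 on which every $\varepsilon$-accurate protocol has at least the stated cost.*

| | Dimension | Every learner | All learners together | Bits needed |
|---|---|---|---|---|
| (i) | $l\ge48w$ | $m^{[v]}\le cl/\varepsilon$ | $m\le c\,l/(\kappa w)$ | $c\,nl/\varepsilon$ |
| (ii) | $l\ge48w$ | $m^{[v]}\le cl/\varepsilon$ | $m\le c\,lB/(\kappa\varepsilon w)$ | $c\,nl$ |
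| (iii) | $d\ge48w$ | $m^{[v]}\le cd/\varepsilon$ | $m\le c\,dB/(\varepsilon w)$ | $c\,nd$ |

*In (i) and (ii) the reward is known. In (iii) there are no constraints.*

Some condition on $m^{[v]}$ is unavoidable, because by Lemma 1 a learner with more data can solve the problem alone. Row (i) and Lemma 1 match up to a constant.

**Corollary 1.** *(Pooling is optimal) Let $d=0$, $n\ge l$, $B=l$, $\kappa=2^{-l}$ and $\varepsilon\le1/100$, with $l$ sufficiently large. Suppose that $m^{[v]}\le cl/\varepsilon$ for all $v$ and*
$$c'\,l/\varepsilon\le m\le\varepsilon\,2^{l/2000}/(nl),$$
*where $c'$ is a sufficiently large absolute constant. Then the least cost of an $\varepsilon$-accurate protocol, in the worst case over games, is $\Theta(nl/\varepsilon)$. It is attained by publishing $O(l/\varepsilon)$ raw demonstrations.*

Under the side conditions of Theorem 2, rows (ii) and (iii) together with Theorem 1 identify the threshold
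$$m^\star=\Big(d+\frac l\kappa\Big)\frac B\varepsilon$$
up to logarithmic factors. Above it, $\tilde O(N_L(d+l))$ bits suffice for every $n$. Below it, the cost is $\Omega(nl)$ or $\Omega(nd)$, according to which term dominates.

### 6.1 A guessing problem

Fix integers $q\ge2$, $b\ge1$, $w$ and $n_0$. Put $M\triangleq2^w$ and $\gamma\triangleq M^{-1/8}$, and assume
$$n_0\ge2w,\qquad M^{1/32}\ge20\,m\,q\,b\,n_0.\tag{2}$$
Let $\mathcal X\triangleq\{0,1\}^{n_0}$, and call the elements of $\mathcal W\triangleq\{0,1\}^w$ *words*.

**Lemma 4.** *There is $f:\mathcal X\times\mathcal W\to[q]$ with the following two properties.*

*(a) For every $\mathcal G\subseteq\mathcal W$ with $|\mathcal G|\ge M^{1/2}$, all but a $2^{-n_0/2}$ fraction of the $x\in\mathcal X$ satisfy*
$$|\{j\in\mathcal G:f(x,j)=y\}|\ge(1/q-\gamma)|\mathcal G|\quad\text{for all }y\in[q].$$

*(b) For $j\ne j'$, we have $f(x,j)\neq f(x,j')$ for at least a quarter of the $x\in\mathcal X$.*

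Let $J=(J_1,\dots,J_b)$ be independent uniform words. Given $J$, learner $v$ receives $m^{[v]}$ independent *records*, generated as follows.

- With probability $1-\rho$ the record is blank.
- Otherwise it is $(i,x,y)$, where the block $i\in[b]$ and $x\in\mathcal X$ are uniform, and $y$ is uniform on $[q]\setminus\{f(x,J_i)\}$.
- A nonblank record is independently *marked* with probability $\beta$. A marked record also contains $J_i$.

**Lemma 5.** *Assume (2), $m\rho\beta\le b/10$, and $m^{[v]}\rho\le qbw/400$ for all $v$. If a protocol of cost $C\le qbwn_0/2560$ writes guesses $\hat J_1,\dots,\hat J_b$ on the board, then*
$$\frac1b\sum_{i=1}^b\Pr(\hat J_i=J_i)\le\frac12 .$$

### 6.2 Three games

In each game, a rare event determines what the experts do in the common case. Their first action then depends on the unknown parameters through $f$, while the event that would explain the action is almost never observed.

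**The audit.** At the audit state $(i,x,y)$, each of $w$ experts chooses one bit, forming a word $j$, and the episode ends. For $i\in[b]$, $k\in[w]$ and $\sigma\in\{0,1\}$, the region $\mathcal C_{i,k,\sigma}$ consists of the audit pairs $((i,x,y),j)$ with $j_k=\sigma$ or $f(x,j)=y$. Let
$$Z_J\triangleq\{(i,k,1-J_{i,k}):i\in[b],\ k\in[w]\}.$$
Under $Z_J$, the audit has exactly one safe action, $j=J_i$, if $y\neq f(x,J_i)$. Otherwise it has none.

**Game I.** The initial state $(i,x)$ is uniform. The experts choose $y\in[q]$. With probability $\kappa$ the game moves to the audit $(i,x,y)$, and otherwise it ends. All rewards are zero, and $Z_E=Z_J$.

**Game II.** Here $q=2$. With probability $1-\rho$ the episode ends at once. Otherwise $(i,x)$ is uniform and the experts choose $y\in[2]$. With probability $\alpha\triangleq48/B$ they then reach an *offer* $(i,x,y)$, and otherwise the episode ends.

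Declining the offer ends the episode. Accepting pays $B/4$, and then leads to the audit $(i,x,y)$ with probability $\kappa$ and to the end otherwise. There are no other rewards, and $Z_E=Z_J$.

**Game III.** This is Game II with no constraints and a different offer. By the Gilbert–Varshamov bound, there is a map $\mathrm{code}:\mathcal W\to\{\pm1\}^{6w}$ under which distinct words have inner product at most $3w$. Split $\theta$ into blocks $\theta_1,\dots,\theta_b\in[-1,1]^{6w}$.

At the offer $(i,x,y)$, the experts either decline or choose a word $j$ with $f(x,j)\ne y$. Choosing $j$ pays
$$\frac B4\Big(\frac{\theta_i^\top\mathrm{code}(j)}{6w}-\frac34\Big).$$
The episode then ends. The true weight has blocks $\mathrm{code}(J_i)$. Hence the word $J_i$ pays $B/16$, and every other word pays at most $-B/16$.

**Remark 3.** *For $q=2$, all feasible policies of Game I have the same trajectory law. The bound $\Omega(nl)$ for this game therefore holds for exactly optimal experts and for any discount factor. In Games II and III the rewards can be paid over $O(B)$ forced steps, so the factor $B$ also appears as the horizon of a game with rewards in $[-1,1]$.*

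## 7 Discussion and future work

Distributed learners can match a centralized learner's sample size, or they can avoid communication on the scale of the raw data, but in general they cannot do both. The price of not sharing is a factor $B$ in demonstrations for rewards and $B/\kappa$ for hard constraints. Once this price is paid, each learner needs to speak only once.

The results have three limitations. (i) The lower bounds are worst-case, use a random table $f$, and concern recovery of the policy rather than the weaker goal of a small violation rate. (ii) We do not bound computation, and Algorithm 1 assumes exact planning and integration. (iii) For small $\varepsilon$ and $m$ between the ranges of rows (i) and (ii), we place the cost with known reward only between $nl$ and $nl/\varepsilon$.

## References

[1] S. Liu and M. Zhu, "Distributed inverse constrained reinforcement learning for multi-agent systems," in *NeurIPS*, 2022.

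[2] D. R. R. Scobee and S. S. Sastry, "Maximum likelihood constraint inference for inverse reinforcement learning," in *ICLR*, 2020.

[3] S. Malik, U. Anwar, A. Aghasi, and A. Ahmed, "Inverse constrained reinforcement learning," in *ICML*, 2021.

[4] D. L. McPherson, K. C. Stocking, and S. S. Sastry, "Maximum likelihood constraint inference from stochastic demonstrations," arXiv:2102.12554, 2021.

[5] B. D. Ziebart, J. A. Bagnell, and A. K. Dey, "Modeling interaction via the principle of maximum causal entropy," in *ICML*, 2010.

[6] A. Schlaginhaufen and M. Kamgarpour, "Identifiability and generalizability in constrained inverse reinforcement learning," in *ICML*, 2023.

[7] B. Yue, J. Li, and G. Liu, "Provably efficient exploration in inverse constrained reinforcement learning," arXiv:2409.15963, 2024.

[8] S. Liu and M. Zhu, "Learning multi-agent behaviors from distributed and streaming demonstrations," in *NeurIPS*, 2023.

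[9] D. Millard and A. Baheri, "Can optimal transport improve federated inverse reinforcement learning?" arXiv:2601.00309, 2026.

[10] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," in *NeurIPS*, 2024.

[11] A. Schlaginhaufen and M. Kamgarpour, "Fast rates for inverse reinforcement learning," arXiv:2605.14599, 2026.

[12] T. Salimans and D. A. Knowles, "Fixed-form variational posterior approximation through stochastic linear regression," *Bayesian Analysis*, vol. 8, no. 4, 2013.

[13] S. Ito, S. Hirahara, T. Soma, and Y. Yoshida, "Tight first- and second-order regret bounds for adversarial linear bandits," in *NeurIPS*, 2020.

[14] M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour, "Distributed learning, communication complexity and privacy," in *COLT*, 2012.

[15] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *NeurIPS*, 2014.

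[16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *STOC*, 2016.

[17] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *COLT*, 2018.

[18] J. Steinhardt, G. Valiant, and S. Wager, "Memory, communication, and statistical queries," in *COLT*, 2016.

[19] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *FOCS*, 2016.

[20] S. Garg, R. Raz, and A. Tal, "Extractor-based time-space lower bounds for learning," in *STOC*, 2018.

[21] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, no. 4, 2004.

[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, 2007.

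## A Appendix: notions and notations

**Soft Bellman policy.** Given a reward $r$ and sets of permitted actions, let $V=0$ at terminal states and define
$$Q(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)V(s'),\qquad V(s)=\ln\sum_{a\text{ permitted}}e^{Q(s,a)},\qquad\pi(a|s)=e^{Q(s,a)-V(s)}.$$
Let $\pi'$ be any policy that uses only permitted actions. Conditionally on any history ending at $s_k$, telescoping gives
$$E^{\pi'}\sum_{t\ge k}-\ln\pi(a_t|s_t)=V(s_k)-E^{\pi'}\sum_{t\ge k}r(s_t,a_t).\tag{3}$$
With the causal entropy $H(\pi')\triangleq-E^{\pi'}\sum_t\ln\pi'(a_t|\text{history})$, it follows that
$$\mathrm{KL}(P_{\pi'}\|P_\pi)=E\,V(s_1)-E^{\pi'}\sum_tr(s_t,a_t)-H(\pi').\tag{4}$$
The same identity holds from any starting state. So $V$ is the maximum of reward plus causal entropy, and $\pi$ attains it.

Since $2\theta^\top\phi=r_\theta-r_{-\theta}$, Assumption 1 gives $\sum_t|g^\top\phi(s_t,a_t)|\le B\|g\|_\infty$ for every $g\in\mathbb R^d$ and every trajectory. Hence $V$, $Q$ and $\theta^\top\mu_E$ are $B$-Lipschitz in $\theta$ for $\|\cdot\|_\infty$. Every trajectory has at most $B$ steps.

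**Log-concave densities.** Linear images of log-concave densities are log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ satisfies $\Pr(|X|>x)\le e^{1-x}$ [22, Section 5]. Integrating gives $Ee^{|X|/4}\le1+e/3\le2$.

Let $\nu$ be log-concave with mean $\bar\theta$ and covariance $\Sigma$. Expanding the exponential, whose linear term has mean zero, gives
$$\ln E_\nu e^{g^\top(\theta-\bar\theta)}\le16\|g\|_\Sigma^2\qquad\text{if }\|g\|_\Sigma\le1/4.\tag{5}$$
For every $g$ and every density $\nu'$, the Donsker–Varadhan inequality gives
$$E_{\nu'}|g^\top(\theta-\bar\theta)|\le4\|g\|_\Sigma\big(\mathrm{KL}(\nu'\|\nu)+1\big).\tag{6}$$

## B Appendix: proof

Subsections B.1–B.4 prove the upper bounds, and subsections B.5–B.8 prove the lower bounds.

### B.1 Proof of Lemma 1

Let $\mathcal N$ consist of the trajectory laws of the admissible pairs whose $\theta$ lies in a grid of mesh $1/(2B^2m)$. Then $\ln|\mathcal N|=O(l+d\ln(Bm))$. Output the member of $\mathcal N$ with the largest likelihood.

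For fixed $Z$, the log-probability of a safe trajectory is $2B^2$-Lipschitz in $\theta$. So the output has likelihood at least $1/e$ times that of $P_E$.

For a fixed $P'$, apply Markov's inequality to the square root of the likelihood ratio. The probability that $P'$ has such a likelihood is at most $e^{1/2}(1-h^2(P_E,P')/2)^m$. Thus the error exceeds $x$ with probability at most $|\mathcal N|e^{1/2-mx/2}$. Its mean is at most $(2\ln|\mathcal N|+3)/m$. □

### B.2 Proof of Lemma 2

(i) By (4), $F$ is a maximum of affine functions and $L$ has the stated form. In the penalized game, $V_\theta\le B$, and every remaining sum of rewards is at least $-B-\Lambda$. Hence $L\le\bar B$.

(ii) A region that the experts meet with probability $x$ is missed by $m_1$ demonstrations and met by a fresh one with probability $x(1-x)^{m_1}\le1/(m_1+1)$. Therefore $E\,P_E(\zeta\text{ meets }\mathcal C_U)\le2l/m$.

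From its first suspicious pair, a trajectory meets $\mathcal C_U$ with conditional probability at least $\kappa$. Hence
$$E\,P_E(\zeta\text{ contains a suspicious pair})\le\frac{2l}{\kappa m}.\tag{7}$$

Almost surely $Z_E\subseteq U$, so $R_U\ge R_{Z_E}$. By Assumption 2, every unsafe pair is suspicious.

Let $V_E\ge-B$ be the experts' soft value over safe actions. Consider a state $s$ that is terminal or has a safe action, with the penalty unpaid and at most $k$ steps remaining. We claim that
$$V_{\theta_E}(s)\le V_E(s)+\frac k{Bm}.$$
This is clear at terminal states. Otherwise, split the sum $e^{V_{\theta_E}(s)}$ into two parts.

- Nonsuspicious actions are safe. By induction they contribute at most $\exp\big(V_E(s)+\frac{k-1}{Bm}\big)$.
- The $Q$-value of a suspicious action is its unpenalized, unconstrained $Q$-value minus $\Lambda$. These actions together contribute at most $e^{B-\Lambda}\le e^{V_E(s)}/(Bm)$.

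Adding the two parts proves the claim. So $F(\theta_E)\le E\,V_E(s_1)+1/m$.

Since $E\,V_E(s_1)=E^{\pi_E}\sum_tr_{\theta_E}+H(\pi_E)$, equation (4) gives
$$L(\theta_E)\le\frac1m+\Lambda\,P_E(\zeta\text{ contains a suspicious pair}).$$
Now apply (7). □

### B.3 Proof of Lemma 3

By Lemma 2(i),
$$\xi_t=S_{\nu_t}[\bar G(\cdot\,;\zeta)-L]+\delta_t,$$
where the rounding error $\delta_t$ has mean zero given $\zeta$ and the past. It satisfies $\|\delta_t\|_{\Sigma_t}\le\|\delta_t\|_1\le1/m$.

*Range.* The function $\bar G-L$ takes values in $[-\bar B,\Gamma]$. By (1), $\|\xi_t\|_{\Sigma_t}\le(\Gamma+\bar B)/2+1\le\Gamma$.

*Bias.* Fix $\theta$. Each term of $G$ equals $V_\theta-Q_\theta$ and lies in $[0,\bar B]$. By (3), the conditional mean under $P_E$ of the sum of all remaining terms is always at most $\bar B$.

When the partial sum first exceeds $3\bar Bk$, it is at most $3\bar Bk+\bar B$. By Markov's inequality it then goes on to exceed $3\bar B(k+1)$ with probability at most $1/2$. Hence $P_E(G>3\bar Bk)\le2^{-k}$.

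Since $G\le B\bar B$, the choice of $\Gamma$ gives $0\le E_tG-E_t\bar G\le1/m$. Moreover, $E_tG(\theta;\zeta)-L(\theta)=H(\pi_E)$ does not depend on $\theta$. So (1) gives $\|E_t\xi_t\|_{\Sigma_t}\le1/m$.

*Variance.* Put $G_E\triangleq-\sum_k\ln\pi_E(a_k|s_k)\ge0$, and define
$$Y\triangleq G-G_E=\ln\frac{P_E(\zeta)}{P_{\pi_\theta}(\zeta)},\qquad\bar Y\triangleq\bar G-\min\{G_E,\Gamma\}.$$
Then $|\bar Y|\le\min\{|Y|,\Gamma\}$.

The function $e^{-y}-1+y$ is at least $y^2/2$ for $y\le0$. For $y\ge0$ it is increasing and at least $y^2/(2+y)$. Consequently
$$\bar Y^2\le(2+\Gamma)(e^{-Y}-1+Y).$$
Since $E_te^{-Y}\le1$ and $E_tY=L(\theta)$, we get $E_t\bar Y^2\le(2+\Gamma)L(\theta)$.

The difference $\bar G-\bar Y$ does not depend on $\theta$. So (1) yields
$$E_t\|\xi_t\|_{\Sigma_t}^2\le E_{\nu_t}E_t(\bar Y-L)^2+\frac1{m^2}\le(4+2\Gamma+2\bar B)E_{\nu_t}L+\frac1{m^2}.$$
Finally, $4+2\bar B\le2\Gamma$. □

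### B.4 Proof of Theorem 1

If $d=0$, the result follows from Lemma 2(ii). Let $d\ge1$ and condition on $U$. We first analyze the recursion run for all $T$ steps without the cap $u_{\max}$.

Let $\nu^*$ be uniform on a cube of side $1/(Bm)$ that lies in $\Theta$ and contains $\theta_E$. Since $L$ is $2B$-Lipschitz, $E_{\nu^*}L\le L(\theta_E)+2/m$. Put
$$\Psi_t\triangleq1+\mathrm{KL}(\nu^*\|\nu_t),\qquad\text{so that}\qquad\Psi_0=1+d\ln(2Bm).$$

**Step (i): one update.** By Lemma 2(i), $\nu_{t+1}\propto\nu_t\exp\big(-\eta L-\eta\,\xi_t^\top(\theta-\bar\theta_t)\big)$. Therefore
$$\Psi_{t+1}-\Psi_t=\eta E_{\nu^*}L+\eta E_{\nu^*}\xi_t^\top(\theta-\bar\theta_t)+\ln E_{\nu_t}e^{-\eta L-\eta\xi_t^\top(\theta-\bar\theta_t)}.$$
By (6) with $g=E_t\xi_t$ and Lemma 3, the second term has conditional mean at most $4\eta\Psi_t/m\le\Psi_t/m$.

For the third term, use Cauchy–Schwarz, the bound $e^{-x}\le1-x/2$ on $[0,1]$, and (5). It is at most
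$$\tfrac12\ln E_{\nu_t}e^{-2\eta L}+\tfrac12\ln E_{\nu_t}e^{-2\eta\xi_t^\top(\theta-\bar\theta_t)}\le-\frac\eta2E_{\nu_t}L+32\eta^2\|\xi_t\|_{\Sigma_t}^2 .$$
Since $128\eta\Gamma=1/4$, Lemma 3 gives
$$E_t\Psi_{t+1}\le\Big(1+\frac1m\Big)\Psi_t-\frac\eta4E_{\nu_t}L+\eta\Big(L(\theta_E)+\frac3m\Big).\tag{8}$$

**Step (ii): summation.** Multiply (8) by $(1+1/m)^{-(t+1)}\in[1/e,1]$, take expectations and sum over $t<T$. Convexity gives $L(\bar\theta_t)\le E_{\nu_t}L$, so
$$E[L(\hat\theta)\mid U]\le4e\Big(\frac{\Psi_0}{\eta T}+L(\theta_E)+\frac3m\Big).$$
Now average over $U$ using Lemma 2(ii). We have $T\ge m/2$, $\Gamma=O((B+\ln m)\ln(Bm))$ and $h^2\le\mathrm{KL}$. This proves the stated bound for the uncapped recursion.

**Step (iii): message length.** Inequality (8) and $\eta(\bar B+3)\le1$ also give $E\Psi_t\le e(\Psi_0+m)$.

Under $\nu^*$, each coordinate of $\theta$ is independently uniform on an interval of length $1/(Bm)$. Conditioning on all coordinates but one gives
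$$E_{\nu^*}|\xi_t^\top(\theta-\bar\theta_t)|\ge\frac{\|\xi_t\|_\infty}{4Bm}.$$
By (6) and Lemma 3, $\|\xi_t\|_\infty\le16Bm\Gamma\Psi_t$. Since $\|\mu_E\|_\infty\le B$,
$$E\max_{t\le T}\|u_t\|_\infty\le m\big(B+16e\,Bm\Gamma(\Psi_0+m)\big)\le\frac{u_{\max}}m.$$
So the cap is exceeded with probability at most $1/m$, which adds at most $2/m$ to the error.

Each transmitted coordinate is a multiple of $1/(dm)$ of magnitude at most $u_{\max}$, and therefore takes $O(\log(Bdm))$ bits. The set $U$ takes $l$ bits, and the counter and $t^*$ take $O(\log m)$ bits. □

### B.5 Proof of Lemma 4

Choose all values of $f$ independently and uniformly.

(a) Fix $\mathcal G$ with $|\mathcal G|\ge M^{1/2}$. By Hoeffding's inequality, each $x$ fails the condition with probability at most $qe^{-2\gamma^2|\mathcal G|}\le qe^{-2M^{1/4}}$. These events are independent over $x$.

By (2), $q2^{n_0}\le e^{M^{1/4}}$. So the probability that $M$ or more points fail is at most
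$$\big(2^{n_0}qe^{-2M^{1/4}}\big)^M\le e^{-M^{5/4}}.$$
There are at most $2^M$ sets $\mathcal G$, and $M2^{-n_0}\le2^{-n_0/2}$. Hence (a) fails with probability less than $1/2$.

(b) For $j\ne j'$, each $x$ separates the two words independently with probability at least $1/2$. By Hoeffding's inequality and a union bound, (b) fails with probability at most $M^2\exp(-2^{n_0}/8)<1/2$. □

### B.6 Intermediate results

For a list $z=((x_1,y_1),\dots,(x_k,y_k))$, let $E_0$ denote expectation under the uniform law. The likelihood ratio of the word $j$ with respect to this law is
$$\lambda_j(z)\triangleq\prod_{t=1}^k\frac q{q-1}\,\mathbb 1\{y_t\ne f(x_t,j)\}.$$
Put $k_0\triangleq qw/64$ and $p\triangleq qn_0/8\ge2$. Since $(q/(q-1))^q\le4$, for $k\le k_0$ we have
$$\lambda_j\le\Big(\frac q{q-1}\Big)^k\le M^{1/32}.\tag{9}$$

**Lemma 6.** *Let $k\le k_0$, and let $\psi\ge0$ be any function of $z$. Fewer than $M^{3/4}$ words $j$ satisfy*
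$$E_0\big[\lambda_j\,\psi^{1-1/p}\big]>(1+3\gamma)^k\,(E_0\psi)^{1-1/p}.\tag{10}$$

*Proof.* Let $|\mathcal G|\ge M^{3/4}$ and $\lambda_{\mathcal G}\triangleq|\mathcal G|^{-1}\sum_{j\in\mathcal G}\lambda_j$. It suffices to show that
$$(E_0\lambda_{\mathcal G}^p)^{1/p}\le(1+3\gamma)^k.\tag{11}$$
Indeed, if all $j\in\mathcal G$ satisfied (10), then averaging over $\mathcal G$ would contradict Hölder's inequality and (11).

Put $\mathcal G_0=\mathcal G$. Let $\mathcal G_t$ consist of the $j\in\mathcal G_{t-1}$ with $f(x_t,j)\ne y_t$. If there are fewer than $\lceil(1-1/q)|\mathcal G_{t-1}|\rceil$ of them, pad the set to that size with elements of $\mathcal G_{t-1}$ by a fixed rule. By (9), $|\mathcal G_t|\ge M^{3/4-1/32}\ge M^{1/2}$. Also
$$\lambda_{\mathcal G}\le\prod_{t=1}^k\chi_t,\qquad\chi_t\triangleq\frac q{q-1}\cdot\frac{|\mathcal G_t|}{|\mathcal G_{t-1}|}.$$

If $x_t$ satisfies the condition of Lemma 4(a) for $\mathcal G_{t-1}$, then $\chi_t\le1+2\gamma$. This also holds when padding occurs, because $1/|\mathcal G_{t-1}|\le\gamma$. In every case $\chi_t^p\le(q/(q-1))^p\le2^{n_0/4}$. Hence
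$$E_0[\chi_t^p\mid\text{earlier pairs}]\le(1+2\gamma)^p+2^{-n_0/4}\le(1+2\gamma)^p+\gamma\le(1+3\gamma)^p .$$
Taking conditional expectations successively proves (11). □

### B.7 Proof of Lemma 5

By fixing the random coins and padding, we may assume that the protocol is deterministic and writes exactly $C$ bits. Let $\Pi_s$ be its first $s$ bits. Information is measured in bits.

**Step (i): reduction to one block.** Let the *pattern* $\omega$ specify which records are blank, and the block and the mark of each other record. It is independent of $J$. Let $z^{(i)}$ list the pairs $(x,y)$ in block $i$, and put
$$I_i\triangleq I(\Pi_C;z^{(i)}\mid J,\omega).$$
The lists $z^{(i)}$ are independent given $(J,\omega)$. Therefore
$$\sum_iI_i\le I(\Pi_C;z^{(1)},\dots,z^{(b)}\mid J,\omega)\le C.\tag{12}$$

Call $\omega$ *good for $i$* if block $i$ has no marked record and no learner has more than $k_0$ records in it. A mark occurs in block $i$ with probability at most $m\rho\beta/b\le1/10$.

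A learner's count in block $i$ is binomial with mean at most $qw/400\le k_0/6$. By the Chernoff bound, it exceeds $k_0$ with probability at most $2^{-k_0}\le M^{-1/32}$. At most $m$ learners hold data. By (2), $\omega$ is good for $i$ with probability at least $4/5$.

Fix $i$, a good pattern, and all words other than $J_i$. Write $z=(z_v)_v$ for the block-$i$ pairs, where learner $v$ has $k_v\le k_0$ of them. Let $I$ be the value of $I(\Pi_C;z\mid J_i)$ under this conditioning. We will show that
$$\Pr(\hat J_i=J_i)\le\frac1{10}+\frac{32(I+1)}{pw}.\tag{13}$$
Averaging (13) and using (12), the mean success probability is then at most
$$\frac15+\frac1{10}+\frac{256\,(C/b+1)}{qn_0w}\le\frac12 .$$
Here we used $C/b\le qwn_0/2560$, and $qn_0w\ge2560$, which follows from (2).

**Step (ii): product structure.** The inputs that lead to a partial transcript $\tau$ form a product set over the learners. The records outside block $i$ are independent across learners and independent of $(J_i,z)$. Averaging over them gives
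$$\Pr(\Pi_s=\tau\mid z,J_i)=\psi_\tau(z)=\prod_v\psi_{\tau,v}(z_v).$$
When a bit is appended to $\tau$, only the factor of the learner who wrote it changes. Define
$$P_j(\tau)\triangleq E_0[\lambda_j\psi_\tau]=\Pr(\Pi_s=\tau\mid J_i=j),\qquad P_\circ(\tau)\triangleq E_0\psi_\tau .$$
Both are probability distributions on the transcripts of any fixed length.

Call $j$ *exceptional for $v$ at $\tau$* if (10) holds with $\psi=\psi_{\tau,v}$ and $k=k_v$. No word is exceptional at the empty transcript.

Suppose that $j$ is exceptional for at most one learner at $\tau$. Bound that learner's factor by (9) and Jensen's inequality, and bound the others by the negation of (10). Since $(1+3\gamma)^m\le2$ by (2),
$$E_0\big[\lambda_j\psi_\tau^{1-1/p}\big]\le2M^{1/32}P_\circ(\tau)^{1-1/p}.\tag{14}$$

**Step (iii): the information density stays small.** Put
$$\iota_s\triangleq\log_2\frac{\psi_{\Pi_s}(z)}{P_{J_i}(\Pi_s)}.$$
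Use the filtration generated by $(J_i,z,\Pi_s)$. The conditional mean of each increment of $\iota_s$ is a KL divergence, so $\iota_s$ is a submartingale, and $E\iota_C=I$. The likelihood ratio $2^{-\iota_s}$ is a supermartingale starting at $1$.

Let $s^*$ be the first $s$ with $\iota_s>pw/32$, or $C$ if there is none. Optional stopping and the inequality $\max\{-x,0\}\le2^{-x}$ give $E\max\{\iota_{s^*},0\}\le I+1$. Hence
$$\Pr\Big(\max_s\iota_s>\frac{pw}{32}\Big)\le\frac{32(I+1)}{pw}.\tag{15}$$

**Step (iv): the true word avoids small sets.** Fix $s$. Let $\mathcal E$ be a set of pairs $(\tau,j)$ with $|\tau|=s$ such that

- each $\tau$ occurs with at most $M^{3/4}$ words, and
- in each pair, $j$ is exceptional for at most one learner at $\tau$.

On the event $\iota_s\le pw/32$ we have $\psi_\tau(z)^{1/p}\le M^{1/32}P_j(\tau)^{1/p}$ for $(\tau,j)=(\Pi_s,J_i)$. By (14) and Hölder's inequality,
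$$\begin{aligned}
\Pr\Big((\Pi_s,J_i)\in\mathcal E,\ \iota_s\le\frac{pw}{32}\Big)
&\le\frac{M^{1/32}}M\sum_{(\tau,j)\in\mathcal E}P_j(\tau)^{1/p}\,E_0\big[\lambda_j\psi_\tau^{1-1/p}\big]\\
&\le2M^{1/16}\Big(\frac1M\sum_{\mathcal E}P_j(\tau)\Big)^{1/p}\Big(\frac1M\sum_{\mathcal E}P_\circ(\tau)\Big)^{1-1/p}\\
&\le2M^{1/16}\big(M^{-1/4}\big)^{1/2}=2M^{-1/16}.
\end{aligned}$$

For each $s\in[C]$, apply this bound to the pairs in which $j$ is exceptional for the writer of the last bit and for nobody else. Lemma 6 gives the required size bound. If $J_i$ ever becomes exceptional, then at the first such time $(\Pi_s,J_i)$ lies in one of these sets, because only one factor has changed.

Apply the bound once more with $s=C$, to the pairs in which $j$ is the guess written in $\tau$ and is exceptional for nobody.

These $C+1$ events and the event in (15) cover $\{\hat J_i=J_i\}$. Since $C+1\le qbn_0^2$, condition (2) gives $2(C+1)M^{-1/16}\le1/10$. This proves (13). □

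### B.8 Proof of Theorem 2 and Corollary 1

Let $n_0=\lfloor n/2\rfloor$. Rows (i), (ii) and (iii) use Games I, II and III with the following parameters.

| Game | $b$ | $q$ | $\rho$ |
|---|---|---|---|
| I | $\lfloor l/(2w)\rfloor$ | $\lfloor1/(40\varepsilon)\rfloor$ | $1$ |
| II | $\lfloor l/(2w)\rfloor$ | $2$ | $100\varepsilon$ |
| III | $\lfloor d/(6w)\rfloor$ | $2$ | $100\varepsilon$ |

Unused features are zero and unused regions are empty. Since $2\le q\le1/(20\varepsilon)$ and $n\ge48w$, the definition of $w$ implies (2).

**Step (i): the assumptions hold.** Each game has at most $1+b\,2^{n_0}q(M+3)\le2^n$ trajectories. A trajectory has at most three steps, total absolute reward at most $7B/16$, and $\sum_t\ln|\mathcal A(s_t)|\le2w$. So Assumption 1 follows from $B\ge48w$. For every $J$ the game is feasible, and all risks lie in $\{0,\kappa,1\}$.

**Step (ii): records simulate demonstrations.**

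*Game I.* The safe first actions are the $y\ne f(x,J_i)$. Each has $Q$-value zero, because the audit then has a single safe action. So the experts choose uniformly among them. A demonstration is exactly a record with $\beta=\kappa$, where marked means audited.

*Game II.* Let $y^*$ be the symbol other than $f(x,J_i)$, which is the symbol contained in the record. Accepting is safe only at the offer for $y^*$. That offer has value $\ln(1+e^{B/4})$, and the other has value $0$. So the experts choose $y^*$ with a fixed probability, which is at least $0.9$ because $\alpha B/4>\ln9$.

Given $(i,x,y^*)$ and $J$, an audit occurs with a fixed probability $\beta\le\alpha\kappa$. If no audit occurs, the conditional law of the trajectory depends only on $(i,x,y^*)$. If one occurs, the trajectory is determined by $(i,x,y^*,J_i)$. A learner can therefore turn each record into an exact demonstration using private coins.

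*Game III.* The words other than $J_i$ contribute at most $Me^{-B/16}\le M^{-3}$ to $e^V$ at any offer, while declining contributes $1$. So the offer for $y^*$ has value at least $B/16$, and the other has value at most $M^{-3}$. Since $\alpha B/16=3$, the experts again choose $y^*$ with probability at least $0.9$.

Let $P'$ be the law of the soft Bellman policy that is not permitted to use words other than $J_i$ in block $i$. This restriction lowers every value by at most $M^{-3}$. By (4), $\mathrm{KL}(P'\|P_E)\le M^{-3}$. By Pinsker's inequality, the laws of $m$ samples from $P'$ and from $P_E$ are within total variation distance $1/10$.

As in Game II, records simulate $P'$ exactly with a fixed $\beta\le\alpha$, where marked means that a word is chosen.

In all three games, the conditions on $m$ and $m^{[v]}$ in Theorem 2 imply those of Lemma 5 when $c$ is small enough.

**Step (iii): an accurate policy reveals the words.** Define the pseudometric $\Delta_i$ by
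$$\Delta_i(\pi,\pi')^2\triangleq2^{-n_0}\sum_xh^2\big(\pi(\cdot|i,x),\pi'(\cdot|i,x)\big).$$
Restricting a trajectory to its first state and action gives
$$h^2(P_E,P_{\hat\pi})\ge\frac\rho b\sum_i\Delta_i(\pi_E,\hat\pi)^2 .$$

The experts' first-step policy in block $i$ depends only on $J_i$. By Lemma 4(b), the policies of two distinct words are at $\Delta_i$-distance at least $\Delta$, where

- $\Delta^2=\frac1{2q}\le\frac14\cdot\frac2{q-1}$ in Game I, and
- $\Delta^2=\frac14\cdot2(\sqrt{0.9}-\sqrt{0.1})^2=\frac15$ in Games II and III.

Let $\hat J_i$ be the word whose policy is nearest to $\hat\pi$ in $\Delta_i$. If $\hat J_i\ne J_i$, the triangle inequality gives $\Delta_i(\pi_E,\hat\pi)\ge\Delta/2$.

**Step (iv): conclusion.** Suppose a protocol has cost at most $qbwn_0/5120$. Run it on the simulated demonstrations, and let the designated learner append $\hat J$ using $bw$ bits. Since $w>200$ and $n_0\ge24w$, we have $qn_0\ge5120$. So the total cost is at most $qbwn_0/2560$.

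By Lemma 5 and Step (ii), on genuine demonstrations with uniform $J$,
$$\frac1b\sum_i\Pr(\hat J_i\ne J_i)\ge\frac12-\frac1{10}=\frac25 .$$
Hence, for some $J$,
$$E\,h^2(P_E,P_{\hat\pi})\ge\frac{\rho\Delta^2}{10}\ge2\varepsilon .$$
Every $\varepsilon$-accurate protocol therefore costs more than $qbwn_0/5120$. This is $\Omega(nl/\varepsilon)$ in Game I, $\Omega(nl)$ in Game II and $\Omega(nd)$ in Game III, which proves Theorem 2.

Under the hypotheses of Corollary 1, we have $w\le0.016\,l+1\le l/48$ and $m\le cl/(\kappa w)$ for large $l$. Row (i) gives the lower bound. For the upper bound, the learners publish $\lceil c'l/\varepsilon\rceil$ demonstrations and apply Lemma 1 with $d=0$. □
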